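# A short proof of exponential memory/query-complexity tradeoffs for high-accuracy feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *feasibility problem*, an algorithm uses a separation oracle to find a point of a convex set that lies in the unit ball of $\mathbb R^d$ and contains a ball of radius $\epsilon$. Yu and Blanchard recently showed that for $\epsilon\le e^{-d}$, algorithms with $d^{1+\delta}\log\frac1\epsilon$ bits of memory need $(d\ln\frac1\epsilon)^{\widetilde\Omega(d^{(1-\delta)/8})}$ queries. We give a short, self-contained proof of their theorem. Our hard instance makes the algorithm guess products of random binary matrices, and the analysis rests on linear algebra modulo 2 and a union bound over memory states. The argument also improves the exponent from $d^{(1-\delta)/8}$ to $d^{(1-\delta)/4}$.

## 1 Introduction

Cutting-plane methods solve the feasibility problem with $O(d\ln\frac1\epsilon)$ queries, which is optimal for small $\epsilon$ [NY83], but they store about $d^2\ln\frac1\epsilon$ bits. Gradient descent stores $O(d\ln\frac1\epsilon)$ bits and makes $O(1/\epsilon^2)$ queries. Woodworth and Srebro [WS19] asked, for convex optimization, what lies between these two extremes.

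**Tradeoffs for medium accuracies.** Marsden, Sharan, Sidford and Valiant [MSSV22] proved the first tradeoff, and their polynomial lower bound was strengthened in [BZJ23a, CP23, MNS26]. For feasibility, Blanchard [Bla24] used a multi-layer construction to obtain lower bounds polynomial in $1/\epsilon$ when $\epsilon\ge e^{-d^{o(1)}}$.

**The high-accuracy regime.** For exponentially small $\epsilon$, the recursive cutting-plane methods of [BZJ23b] use $O(d^{1+\delta}\ln\frac1\epsilon)$ bits and $(d\ln\frac1\epsilon)^{O(d^{1-\delta})}$ queries, provided repeated queries get the same answer. Allowing time-dependent oracles, as we also do, Yu and Blanchard [YB26] proved that an exponent polynomial in $d$ is necessary. Their proof combines random walks on the Grassmannian, condition-number bounds for composed stretchings, mutual-information estimates, one-shot channel simulation and a compression game.

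**Our contribution.** We prove their theorem without these tools, and with a larger exponent.

**Theorem 1.** *Let $d$ be sufficiently large, $0<\epsilon\le e^{-d}$ and $\delta\in[0,1]$. There is an integer*
$$T\ \ge\ \Big(d\ln\frac1\epsilon\Big)^{\rho/192},\qquad\text{where }\ \rho:=\Big(\frac{d^{1-\delta}}{\log d}\Big)^{1/4},$$
*with the following property. For every randomized algorithm with $M\le d^{1+\delta}\log\frac1\epsilon$ bits of memory, there is a feasibility problem with accuracy $\epsilon$ on which, with probability at least $3/4$, the first $T$ queries are all infeasible. The feasible set is fixed in advance and the oracle is adaptive. If the algorithm is deterministic, a non-adaptive oracle suffices.*

An algorithm that succeeds with probability $2/3$ therefore needs more than $T$ queries. Since $\rho\ge d^{(1-\delta)/8}/\log^{1/4}d$, this contains [YB26, Theorem 1].

**Problem setup.** The model is that of [MSSV22, YB26]. The feasible set $Q$ is a convex subset of the Euclidean unit ball and contains a Euclidean ball of radius $\epsilon$. On a query $x$, the oracle answers $\texttt{Success}$ if $x\in Q$. Otherwise it answers with a vector $g$ such that $g^\top(y-x)<0$ for all $y\in Q$. An *adaptive* oracle may use the whole history. A *non-adaptive* oracle answers round $t$ by applying a map $\mathcal O_t$, fixed in advance, to the current query.

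An $M$-bit algorithm keeps a state in $\{0,1\}^M$, initially zero. Each query is a function of the state. The next state is a function of the state, the query and the answer. Both functions are measurable, otherwise arbitrary, and may use fresh randomness in each round. A final output counts as a query.

**Organization.** Section 2 explains the ideas and their origins. Section 3 gives the construction and states the steps of the argument. Section 4 proves them.

## 2 Technical overview

**A guessing game.** Take a random vector $b\in\{0,1\}^n$ and $P$ layers, each holding $N$ random binary $n\times n$ matrices $D_{p,1},\dots,D_{p,N}$. Go through the tuples $(i_1,\dots,i_P)\in[N]^P$ in lexicographic order. At each tuple the algorithm must guess the integer vector
$$D_{P,i_P}\cdots D_{1,i_1}b,$$
and each wrong guess costs a query. The same matrices recur many times, but one layer has $n^2N$ bits and does not fit in memory.

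**Few inputs are cheap.** The part of the game with a given prefix $(i_1,\dots,i_p)$ is a smaller game of the same kind, with input $u=D_{p,i_p}\cdots D_{1,i_1}b$. We show that from any memory state, the inputs on which this smaller game ends quickly span fewer than $n/2$ dimensions modulo 2.

The proof is an induction from the leaves. If an input $u$ is cheap, then half of the next inputs $D_{p+1,i}u$ are cheap. Each of these must then fall in a small subspace that was fixed before $D_{p+1,i}$ was used. For $n/2$ independent inputs this has probability $2^{-\Omega(n^2N)}$, which is small enough for a union bound over all memory states.

**From guesses to separation queries.** We use the matrices of a layer as the base-$q$ digits of one real matrix. Each tuple then gives a linear map that sends every feasible point close to the vector to be guessed. A query acts as a guess by applying this map and rounding. A random additive mask stops the map from revealing digits that have not been reached.

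We need $n\approx d/P$, $q=d^{O(P)}$ and $\epsilon\approx q^{-PN}$. The argument thus tolerates about $n^2N\approx d^2\log(1/\epsilon)/(P^4\log d)$ bits of memory, which explains the exponent $1/4$.

**Ideas taken from earlier work.** The tree of nested accuracy phases and the oracle that walks through its leaves come from [YB26], building on [Bla24]. From [YB26] we also take three further ideas:

- the precision of a layer must be measured relative to its parent phase;
- a "blocking" property should be passed between layers;
- one memory state should be tried against several alternative inputs.

The principle that a small memory cannot serve many independent vectors is from [MSSV22]. Attaching a low-dimensional subspace to each memory state resembles the marked subspaces of [MNS26]. Union bounds over memory states go back to Borodin and Cook [BC82], and playing many instances against one advice string is standard in time-space tradeoffs (see [CGLQ20]). The new ingredients here are the digit construction and the induction from the leaves modulo 2. No result of these papers is used in the proof.

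**Notation.** We write $\log$ for $\log_2$, and $L:=\log\frac1\epsilon\ge d$. For a vector, $\|\cdot\|$ is the largest absolute entry. For a matrix, it is the induced operator norm, which is the largest absolute row sum. The tuple $v$ with $i$ appended is written $(v,i)$.

## 3 Proof of the main result

### 3.1 Construction of the hard feasibility problems

Fix an integer depth $1\le P\le d^{1/4}$ and set
$$k:=\Big\lfloor\frac d{4P}\Big\rfloor,\qquad n:=2k,\qquad q:=d^{5P},\qquad N:=2\Big\lfloor\frac{L}{20P^2\log d}\Big\rfloor .$$
Then $(P+1)n\le d$ and $\epsilon\le q^{-2PN}$. Since $P^2\le\sqrt d\le\sqrt L$, for large $d$ we also have
$$k\ge\frac d{8P}\ge16P,\qquad N\ge\frac{L}{20P^2\log d}\ge\frac{\sqrt L}{20\log d}\ge32\log q.\tag{1}$$

**The feasible set.** Sample the following independently:

- a uniform vector $b\in\{0,1\}^n$;
- uniform *digits* $D_{p,i}\in\{0,1\}^{n\times n}$ for $p\in[P]$ and $i\in[N]$;
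- a $d\times d$ matrix $G=I+E$, where the entries of $E$ are i.i.d. uniform on $[-\frac1{2d},\frac1{2d}]$.

Let $R_0,\dots,R_P\in\mathbb R^{n\times d}$ be the first $P+1$ consecutive blocks of $n$ rows of $G$. For $p\in[P]$, *layer $p$* means $(R_p,D_{p,1},\dots,D_{p,N})$.

Since $\|E\|\le\frac12$, the matrix $G$ is invertible and $\|G^{-1}\|\le2$. Let $Q$ be the closed Euclidean ball of radius $\epsilon$ centered at
$$x^\star:=G^{-1}(b/q,0,\dots,0).$$
Thus $R_0x^\star=b/q$, and $R_px^\star=0$ for $p\in[P]$.

**The phases.** A *depth-$p$ phase* is a tuple $v\in[N]^p$, where $0\le p\le P$. The phases of depth $P$ are *leaves*. Every other phase $v$ has the children $(v,1),\dots,(v,N)$.

Put $A_{p,i}:=\sum_{j=i}^Nq^{-j}D_{p,j}$. Each phase gets a real $n\times d$ matrix $W_v$ and an integer vector $u_v$. At the root, $W_\emptyset:=R_0$ and $u_\emptyset:=b$. For $v$ of depth $p-1$,
$$W_{(v,i)}:=R_p+A_{p,i}W_v,\qquad u_{(v,i)}:=D_{p,i}u_v.\tag{2}$$
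We will use the bounds
$$\|A_{p,i}\|\le\frac n{q-1}\le\frac dq,\qquad\|W_v\|\le2.\tag{3}$$
The second follows from the first by induction, because $\|R_p\|\le\frac32$.

**The tests.** A *test* is a pair $(Z,u)\in\mathbb R^{n\times d}\times\mathbb Z^n$. A point $x$ *passes* it if
$$\|Zx-u\|\le\tfrac13 .$$
If $x$ fails, take the first coordinate $j$ with $|(Zx-u)_j|>\frac13$. The *cut* at $x$ is the $j$-th row of $Z$ multiplied by the sign of $(Zx-u)_j$. This vector $g$ satisfies $g^\top(y-x)<0$ for every $y$ that passes.

The test of a leaf $\ell=(i_1,\dots,i_P)$ is $(Z_\ell,u_\ell)$, where
$$Z_\ell:=q^{1+i_1+\dots+i_P}\,W_\ell .$$

**The oracle.** The oracle keeps the list of the $N^P$ leaf tests in lexicographic order. On a query $x$ it acts as follows.

1. While the list is nonempty and $x$ passes its first test, delete that test permanently.
2. If the list is still nonempty, return the cut of its first test at $x$.
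3. Otherwise give the *default answer*: $\texttt{Success}$ if $x\in Q$, and $x-x^\star$ if not.

**Lemma 1 (Validity).** *For every outcome of the sampling, $Q$ lies in the unit ball and every point of $Q$ passes every leaf test. Hence the oracle is a valid separation oracle for $Q$.*

### 3.2 General proof strategy

We first consider a deterministic *machine*. It has a finite state set $S$, a query $x(s)$ for each $s\in S$, and a measurable update map $S\times\mathbb R^d\to S$. We assume that
$$\log|S|\le k^2N/8.\tag{4}$$

The machine can be run from any state $s$ on any list $\mathcal L$ of tests. Take the tests in order. For each one, while the current query fails it, update the state with the cut. Let $\operatorname{cost}(s,\mathcal L)\in\{0,1,\dots,\infty\}$ be the total number of cuts. On the full list of leaf tests, this run is exactly the interaction with the oracle until the list is empty.

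Let $v$ be a depth-$p$ phase and let $u\in U_p:=\{0,1,\dots,n^p\}^n$. Define $\mathcal L_v(u)$ to be the ordered list of tests of the leaves below $v$, computed by starting the recursion (2) from $(W_v,u)$ instead of $(W_v,u_v)$. The oracle's list is $\mathcal L_\emptyset(b)$. Two facts follow directly from (2).

- **(F1)** If $v$ has depth $p-1$ and $u\in U_{p-1}$, then $D_{p,i}u\in U_p$, and $\mathcal L_v(u)$ is the concatenation of the lists $\mathcal L_{(v,i)}(D_{p,i}u)$ for $i=1,\dots,N$.
- **(F2)** If $v$ has depth $p$, then $\mathcal L_v(u)$ is a function of $W_v$, $u$ and layers $p+1,\dots,P$ only.

**Definition 1 (Blocking phases).** Let $v$ be a depth-$p$ phase and $s\in S$. A vector $u\in U_p$ is *cheap* for $(v,s)$ if
$$\operatorname{cost}(s,\mathcal L_v(u))<(N/2)^{P-p}.$$
Let $C_v(s)\subseteq\mathbb F_2^n$ be the span of the cheap vectors reduced modulo 2. The phase $v$ is *blocking* if $\dim C_v(s)<k$ for every $s\in S$.

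Every leaf $\ell$ is blocking. Indeed, $u$ is cheap for $(\ell,s)$ only if the cost is zero, that is, $\|Z_\ell x(s)-u\|\le\frac13$. At most one integer vector satisfies this, so $\dim C_\ell(s)\le1<k$.

The main step passes the property from the children to their parent.

**Proposition 1 (Propagation).** *Assume (4), and let $v$ be a non-leaf phase. The probability that all children of $v$ are blocking but $v$ is not is at most $2^{1-k^2N/4}$.*

It follows that the root is very likely to be blocking, in which case the random input $b$ is unlikely to be cheap.

**Corollary 1.** *Assume (4) and fix $s_0\in S$. With probability at least $3/4$, we have $\operatorname{cost}(s_0,\mathcal L_\emptyset(b))\ge(N/2)^P$.*

### 3.3 Propagating the blocking property

Fix a phase $v$ of depth $p-1$ and condition on all the randomness except layer $p$. This fixes $W_v$ and all deeper layers. Write $D_i:=D_{p,i}$, $D:=(D_1,\dots,D_N)$ and $B:=W_{(v,1)}$. By (2),
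$$W_{(v,i)}=B-\sum_{j<i}q^{-j}D_jW_v.\tag{5}$$
So once $B$ is given, the matrix of the $i$-th child involves only the earlier digits. The first lemma lets us treat $B$ as a constant.

**Lemma 2 (Masking).** *Under this conditioning, every measurable set $\mathcal E$ satisfies*
$$\mathbb P\big[(B,D)\in\mathcal E\big]\le2\sup_{B_0\in\mathbb R^{n\times d}}\mathbb P\big[(B_0,D)\in\mathcal E\big].$$

The second lemma says that fresh digits rarely send independent vectors into small subspaces chosen beforehand.

**Lemma 3 (Few hits).** *Fix $u^1,\dots,u^k\in\mathbb Z^n$ that are linearly independent modulo 2. For $a\in[k]$ and $i\in[N]$, let $C_i^a$ be a subspace of $\mathbb F_2^n$ determined by $D_1,\dots,D_{i-1}$. Call $(a,i)$ a hit if $\dim C_i^a<k$ and $(D_iu^a\bmod2)\in C_i^a$. Then the probability of at least $kN/2$ hits is at most $2^{kN-k^2N/2}$.*

## 4 Missing proofs for Section 3

### 4.1 Validity of the construction: Proof of Lemma 1

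We have $\|x^\star\|_2\le2\sqrt d/q\le\frac12$, so $Q$ lies in the unit ball.

Fix a leaf $\ell=(i_1,\dots,i_P)$ and put $\widetilde D_p:=q^{i_p}A_{p,i_p}$. Since $R_0x^\star=b/q$ and $R_px^\star=0$ for $p\ge1$, the recursion (2) gives
$$Z_\ell x^\star=\widetilde D_P\cdots\widetilde D_1b,\qquad u_\ell=D_{P,i_P}\cdots D_{1,i_1}b.$$
Here $\|\widetilde D_p-D_{p,i_p}\|\le n/(q-1)\le d/q$, and both matrices have norm at most $d$. Replacing the factors one at a time yields
$$\|Z_\ell x^\star-u_\ell\|\le Pd^P/q\le\tfrac16 .$$
For $x\in Q$, the bounds (3) and $\epsilon\le q^{-2PN}$ give
$$\|Z_\ell(x-x^\star)\|\le2q^{1+PN}\epsilon\le2/q\le\tfrac16 .$$
Hence $x$ passes the test of $\ell$.

Consequently every cut separates the query from $Q$, and a query in $Q$ empties the list and receives $\texttt{Success}$. The default answer $x-x^\star$ is valid because $Q$ is a ball centered at $x^\star$. ∎

### 4.2 Proofs of Lemmas 2 and 3

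*Proof of Lemma 2.* The matrix $R_p$ is independent of $D$ and uniform on a cube $K\subset\mathbb R^{n\times d}$ of side $1/d$. Given $D$, the matrix $B=R_p+A_{p,1}W_v$ is therefore uniform on a translate of $K$. By (3), the translation moves each entry by at most $2d/q$. So all these translates lie in the cube $K'$ of side $1/d+4d/q$ with the same center as $K$. By Fubini's theorem,
$$\mathbb P\big[(B,D)\in\mathcal E\big]\le\frac1{\operatorname{vol}K}\int_{K'}\mathbb P\big[(B_0,D)\in\mathcal E\big]\,\mathrm dB_0 .$$
Finally, $\operatorname{vol}K'/\operatorname{vol}K=(1+4d^2/q)^{nd}\le e^{4d^4/q}\le2$, since $q\ge d^5$. ∎

*Proof of Lemma 3.* Given $D_1,\dots,D_{i-1}$, the subspaces $C_i^1,\dots,C_i^k$ are fixed. By linear independence, the vectors $D_iu^1,\dots,D_iu^k$ are independent and uniform modulo 2. Hence the pairs $(1,i),\dots,(k,i)$ are hits independently, each with conditional probability at most $2^{k-n}=2^{-k}$.

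Multiplying over $i$, any given set of $kN/2$ pairs consists entirely of hits with probability at most $2^{-k^2N/2}$. There are at most $2^{kN}$ such sets. ∎

### 4.3 Propagation: Proof of Proposition 1

Keep the conditioning and notation of Section 3.3. By (F1), (F2) and (5), the pair $(B,D)$ determines all the lists attached to $v$ and to its children. Let $\mathcal E$ be the set of values of $(B,D)$ for which all children of $v$ are blocking but $v$ is not. By Lemma 2, it suffices to bound the probability of $\mathcal E$ by $2^{-k^2N/4}$ when $B$ in (5) is an arbitrary constant and $D$ is uniform. We work in this setting from now on.

Fix a state $s\in S$ and vectors $u^1,\dots,u^k\in U_{p-1}$ that are linearly independent modulo 2. For each $a\in[k]$ separately, run the machine from $s$ on $\mathcal L_v(u^a)$. Let $s_i^a$ be the state in which this run enters its $i$-th sublist $\mathcal L_{(v,i)}(D_iu^a)$. If it never gets there, put $s_i^a:=s$. Define
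$$C_i^a:=C_{(v,i)}(s_i^a).$$

We claim that $C_i^a$ is determined by $D_1,\dots,D_{i-1}$. By (F2) and (5), these digits determine the first $i-1$ sublists, and hence $s_i^a$. By (5) they also determine $W_{(v,i)}$, and hence, by (F2), the whole map $s'\mapsto C_{(v,i)}(s')$. This proves the claim, so Lemma 3 applies.

Suppose that all children of $v$ are blocking and that $u^a$ is cheap for $(v,s)$. By (F1),
$$\sum_{i=1}^N\operatorname{cost}\big(s_i^a,\mathcal L_{(v,i)}(D_iu^a)\big)<\frac N2\cdot\Big(\frac N2\Big)^{P-p}.$$
So at least $N/2$ of the terms are smaller than $(N/2)^{P-p}$. For each such $i$, the vector $D_iu^a$ is cheap for $((v,i),s_i^a)$, so its residue lies in $C_i^a$. Since $(v,i)$ is blocking, $(a,i)$ is a hit.

By Lemma 3, the probability that all children are blocking and all of $u^1,\dots,u^k$ are cheap for $(v,s)$ is therefore at most $2^{kN-k^2N/2}$.

If $v$ is not blocking, then some state $s$ has $k$ cheap vectors that are linearly independent modulo 2. Since $|U_{p-1}|\le q^n$, there are at most $|S|\,q^{2k^2}$ choices of $(s,u^1,\dots,u^k)$. A union bound shows that $\mathcal E$ has probability at most
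$$|S|\cdot q^{2k^2}\cdot2^{kN}\cdot2^{-k^2N/2}\ \le\ 2^{(\frac18+\frac1{16}+\frac1{16}-\frac12)k^2N}=2^{-k^2N/4}.$$
Here we used (4), together with $N\ge32\log q$ and $k\ge16$ from (1). ∎

### 4.4 Putting things together

*Proof of Corollary 1.* All leaves are blocking. If the root is not, then a deepest non-blocking phase is a non-leaf whose children are all blocking. There are at most $N^P\le2^{PN}$ non-leaf phases. By Proposition 1 and $k\ge16P$, the root fails to be blocking with probability at most $2^{PN+1-k^2N/4}\le\frac18$.

The subspace $C_\emptyset(s_0)$ is independent of $b$. So the probability that it has dimension less than $k$ and contains $b$ is at most $2^{-k}\le\frac18$. Outside these two events, $b$ is not cheap for $(\emptyset,s_0)$, which is the claim. ∎

*Proof of Theorem 1.* We use throughout that $d\ln\frac1\epsilon\le L^2$.

**The case $\rho\ge12$.** Take $P:=\lfloor\rho/12\rfloor$ and $T:=(N/2)^P$. Then $1\le P\le d^{1/4}$ and $P\ge\rho/24$. By (1), $N/2\ge L^{1/4}$ for large $d$, so
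$$T\ge L^{\rho/96}\ge\big(d\ln\tfrac1\epsilon\big)^{\rho/192}.$$

Fix the algorithm's randomness for its first $T$ rounds. During these rounds it acts as a deterministic machine with state set $S=\{0,1\}^M\times[T]$, where the second coordinate is a cyclic round counter. We have $\log T\le PN\le L$ and $P^4\log d\le d^{1-\delta}/12^4$. Together with (1), this gives
$$\log|S|\le2d^{1+\delta}L\le\frac{d^2L}{10240\,P^4\log d}\le\frac{k^2N}8 .$$
So (4) holds. By Corollary 1, with probability at least $3/4$ over the instance, each of the first $T$ queries fails a leaf test. By Lemma 1, these queries are all infeasible.

The distribution of the instance does not depend on the algorithm's randomness. By averaging, some fixed instance makes the first $T$ queries infeasible with probability at least $3/4$ over that randomness. This instance is valid by Lemma 1.

If the algorithm is deterministic, run it on this instance and record the test that answers each round $t\le T$. Let $\mathcal O_t$ return the cut of that test at points that fail it, and the default answer elsewhere. For $t>T$, let $\mathcal O_t$ always give the default answer. This non-adaptive oracle is valid and produces the same first $T$ rounds.

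**The case $\rho<12$.** The required bound is now at most $L^{1/8}$, and the classical binary-search argument gives it without any memory restriction. Let $T:=\lfloor L\rfloor-5\ge L^{1/8}$ and $J:=\lfloor1/(4\epsilon)\rfloor\ge2^{L-3}$. Let $e_1$ be the first basis vector. For $j\in[J]$, define
$$Q_j:=\{x:\|x\|_2\le1,\ |e_1^\top x-3\epsilon j|\le\epsilon\}.$$
These sets are convex and disjoint, and each contains a ball of radius $\epsilon$. Each has a non-adaptive oracle that answers infeasible queries with $\pm e_1$.

Fix the algorithm's randomness. If its first feasible query occurs within $T$ rounds, that query is determined by a sequence of fewer than $T$ signs. There are fewer than $2^T$ such sequences, and each resulting query lies in at most one $Q_j$. For uniform $j$, the algorithm thus succeeds within $T$ rounds with probability at most $2^T/J\le\frac14$. Averaging gives a fixed $j$ with the same guarantee. ∎

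### Statement on the use of AI

This paper, including its construction and proofs, was produced by an AI system.
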